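# How good is too good to be true? The exact asymptotics of beating the Bayes error by test set reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

Ishida et al. (2023) estimate the binary Bayes error from soft labels and read a test error below that estimate as a sign of overfitting. We determine, including the leading constant, how strong this signal can become. An analyst knows the clean soft labels of $n$ test points and learns the exact test errors of $k$ classifiers. Suppose that the soft labels have power-law mass near $1/2$, that $k\to\infty$, and that $k=n^{\lambda+o(1)}$ with $\lambda<1$. We give an asymptotic formula for the largest expected amount by which the test error can undercut the Bayes error. For uniformly random labels it is $\frac12\sqrt{k/((1-\lambda)n)}$, where earlier bounds left a gap of order $\sqrt{\log n}$. We also find the constant for non-adaptive queries. It is strictly smaller, by the factor $\sqrt{2/\pi}$ for uniform labels. The main tool is a discrete Stam-type inequality that holds under adaptive querying.

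## 1 Introduction

No classifier has a risk below the Bayes error, but its error on a reused test set can be lower. Ishida et al. (2023) turned this into a diagnostic: estimate the Bayes error by averaging uncertainty labels, and treat any better score as suspicious. Their estimator is unbiased and converges at the rate $n^{-1/2}$.

Improving the estimator can take the diagnostic only so far. Even if the Bayes error is known, the diagnostic reacts only when reuse pushes the test error below it. We therefore ask for the lowest expected test error that $k$ evaluations allow.

Earlier analyses of test set reuse concentrate on uniformly random labels. With two classes, $k$ queries can gain $\Omega(\sqrt{k/n})$ (Blum & Hardt, 2015) and at most $O(\sqrt{k\log n/n})$ (Dwork et al., 2015; Feldman et al., 2019). Acharya & Suresh (2020) removed the logarithm for $k=1$ and asked about larger $k$. To our knowledge, no leading constant was known for growing $k$.

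Under the two assumptions in Sec. 2, our contributions are as follows. First, we prove a lower bound on the expected test error and match it to first order with polynomial-time strategies. The formula shows that, when $k$ is polynomial in $n$, each score is worth more than one linear measurement, by an explicit factor. Second, we solve the non-adaptive problem and find that adaptivity strictly helps, although it does not change the rate. Finally, we identify how many evaluations are needed before the signal exceeds the $n^{-1/2}$ resolution of the diagnostic.

## 2 Background

**Bayes error estimation from soft labels.** Let $(x_i,y_i)$, $i\le n$, be i.i.d. with $y_i\in\{\pm1\}$. The soft label is $c_i=p(y=+1\mid x_i)$. The sign label is $s_i=\operatorname{sign}(2c_i-1)$, with ties sent to $+1$, and the margin is $\gamma_i=|2c_i-1|$. Ishida et al. (2023) estimate the Bayes error $\beta$ by
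$$\hat\beta=\frac1n\sum_i p_i,\qquad p_i=\min\{c_i,1-c_i\}=\frac{1-\gamma_i}{2}.$$
For $h\in\{\pm1\}^n$, let $\mathrm{err}(h)=\frac1n\#\{i:h_i\ne y_i\}$. Their estimator from hard labels and sign labels is $\mathrm{err}(s)$. Both estimators have mean $\beta$.

**Test set reuse.** The analyst sees the soft labels, and possibly the instances, but not the $y_i$. It submits $k$ vectors in $\{\pm1\}^n$, receives their exact errors, and outputs a vector $h$.

**Definition 2.1.** The *undercut* is
$$\Delta^{\rm ad}_{n,k}=\sup\mathbb E[\hat\beta-\mathrm{err}(h)]=\beta-\inf\mathbb E[\mathrm{err}(h)],$$
taken over all randomized adaptive strategies. We write $\Delta^{\rm na}_{n,k}$ when all $k$ queries must be chosen before any answer is seen.

**Assumptions.** The data distribution is fixed and $n\to\infty$.

* **(A1)** $P(\gamma_1\le x)\sim\kappa x^\alpha$ as $x\downarrow0$, for some $\kappa>0$ and $\alpha\ge0$.
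* **(A2)** $k\to\infty$ and $\log k/\log n\to\lambda\in[0,1)$.

Assumption (A1) is an exact form of the margin condition (Tsybakov, 2004). Uniform labels have $\alpha=0$ and $\kappa=1$. Logarithms are natural, and $G$ denotes a standard normal variable.

## 3 Undercutting with adaptive queries

Define the *effective number of queries*
$$d=(1+\omega)k,\qquad \omega=\frac{(\alpha+2)\lambda}{2(1-\lambda)}.$$

**Theorem 3.1.** *Under (A1) and (A2),*
$$\Delta^{\rm ad}_{n,k}\sim\frac{\kappa}{2(\alpha+1)}\left(\frac{(\alpha+2)\,d}{2\kappa n}\right)^{\frac{\alpha+1}{\alpha+2}}.$$
*For each fixed $\varepsilon>0$, a polynomial-time strategy with a bounded number of rounds asymptotically attains a fraction $1-\varepsilon$ of this value.*

The proof, in Apps. C.6 and C.7, combines the four propositions below.

**What the scores can reveal.** Fix the soft labels of $N$ points with margins below $1$, and fix a deterministic strategy. The bits $e_i=\mathbf 1[y_i\ne s_i]$ are independent with means $p_i$. Each score is equivalent to a linear form in $e$ with coefficients $\pm1$. Let $\Pi$ be the list of values of these forms. Compared with $s$, the best final prediction saves
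$$g_i=\mathbb E\big(2\,\mathbb E[e_i\mid\Pi]-1\big)_+$$
expected mistakes at point $i$.

For a set $U\not\ni i$, let $O_U$ consist of $\Pi$ and all bits outside $U\cup\{i\}$. With $P_\theta$ denoting its law given $e_i=\theta$, put
$$\chi_i(U)=\sum_o\frac{(P_1(o)-P_0(o))^2}{\max\{P_0(o),P_1(o)\}}.$$
This is the $f$-divergence of the convex function $(x-1)^2/\max\{x,1\}$, so it is non-increasing in $U$. Let $\chi_i(t)$ be its mean when $U$ contains each $j\ne i$ independently with probability $t$.

**Proposition 3.2.** *If all margins are at most $\bar\gamma<1$, then*
$$\sum_i\int_0^1\chi_i(t)\,dt\le\frac{4k\log\big(11N\log(N+1)\big)}{(1-\bar\gamma^2)^2}.$$

The proof is in App. C.1. The next proposition is the main step. Informally, weak knowledge of $e_i$ must grow by a factor $L$ when all but a fraction $1/L$ of the other bits are disclosed. It is therefore charged to the budget above at every scale of $t$.

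**Proposition 3.3.** *Let $L\ge8M$ be positive integers and let $\eta\in(0,1)$. Put $\zeta=M/L$, $v=\chi_i(1/L)$ and $u=\chi_i(\zeta)$. There is a centered random variable $Z$ with*
$$4\,\mathbb EZ^2\le(1+8\zeta)\frac vL+\Big(6\eta+\frac1M\Big)u+4ke^{-M\eta^2/8},\qquad g_i\le\mathbb E(Z-\gamma_i)_++\frac{6\sqrt{uv}}{\eta}.$$

The proof is in App. C.2.

**A matching strategy.** We first solve a Gaussian problem. A *gadget at level $x$* has $K$ independent cells $X_c\sim\mathcal N(x,w)$. It adaptively observes $R$ subset sums of the cells and outputs a set $F$ of cells. We require $F$ to be locally constant in $X$ almost everywhere. The cost and gain of the gadget are
$$C=\frac{wR}K,\qquad\Gamma=\frac1K\,\mathbb E\sum_{c\in F}(-X_c).$$

**Proposition 3.4.** *For $x\in[0,1)$ and $\varepsilon>0$, some gadget with $C>0$ has $\Gamma-C/4\ge(1-x)^2/4-\varepsilon$.*

The proof is in App. C.3. The gadget lets the posterior mean of each cell perform a random walk and stops measuring the cell once the walk leaves $(-1,1)$. The factor $1+\omega$ comes from packing several sums into each score.

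**Proposition 3.5.** *Fix positive integers $\ell,\ell'$ and $\varepsilon>0$. Let $q\to\infty$ and $D\ge q^{2\ell/\ell'+\varepsilon}$. Suppose each of $D$ unknown integers lies in a known set of $q$ consecutive integers. Then $(1+o(1))D/(1+\ell/\ell')$ fixed subset sums determine all of them, in time polynomial in $D$.*

The proof is in App. C.4.

## 4 Undercutting with non-adaptive queries

Let $\xi\in[0,1]$ satisfy $P(\xi\le x)=x^\alpha$ for $0<x\le1$. For $x\ge0$, define
$$\Psi_{\rm ad}(x)=\tfrac14(1-x)_+^2,\qquad\Psi_{\rm na}(x)=\sup_{w>0}\Big\{\mathbb E(\sqrt w\,G-x)_+-\frac w4\Big\}.$$

**Theorem 4.1.** *Under (A1) and (A2),*
$$\frac{\Delta^{\rm na}_{n,k}}{\Delta^{\rm ad}_{n,k}}\to r_\alpha:=\left(\frac{\mathbb E\Psi_{\rm na}(\xi)}{\mathbb E\Psi_{\rm ad}(\xi)}\right)^{1/(\alpha+2)}.$$
*We have $0<r_\alpha<1$ for every $\alpha$, and $r_0=\sqrt{2/\pi}$.*

The proof is also in Apps. C.6 and C.7. The loss arises because, without adaptivity, the variable $Z$ can be taken to be conditionally Gaussian.

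**Proposition 4.2.** *In the setting of Prop. 3.3, suppose that the queries are non-adaptive, and let $\Lambda>0$. There is a mixture $Z$ of centered Gaussians with $4\,\mathbb EZ^2\le v/L$ and*
$$g_i\le\mathbb E(Z-\gamma_i)_++(1+1/\Lambda)\sqrt{uv}+\Lambda/L.$$

The proof is in App. C.5.

## 5 Illustration

**Gaussian classes.** Take two equally likely classes with identity covariance and means at distance $m>0$. The log-likelihood ratio $Y$ is a balanced mixture of $\mathcal N(\pm m^2/2,m^2)$, and the margin is $|\tanh(Y/2)|$. Thus (A1) holds with $\alpha=1$ and $\kappa=4\varphi(m/2)/m$, where $\varphi$ is the standard normal density. Setup C of Ishida et al. (2023) has $m=\sqrt{10}$, so its undercut is asymptotically about $0.172\,(d/n)^{2/3}$.

**When the diagnostic can react.** The estimator $\hat\beta$ has resolution of order $n^{-1/2}$. The undercut reaches this size at a polynomial number of queries, which is $n^{1/4}$ for Gaussian classes.

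**Corollary 5.1.** *Assume (A1) with $\alpha>0$, and put $k^*=n^{\alpha/(2\alpha+2)}$. If $k=o(k^*)$, every strategy satisfies $\mathrm{err}(h)\ge\mathrm{err}(s)-o_P(n^{-1/2})$. If $k/k^*\to\infty$, then $\sqrt n\,\Delta^{\rm ad}_{n,k}\to\infty$.*

*Proof.* For $k=\lceil tk^*\rceil$, Theorem 3.1 shows that $\sqrt n\,\Delta^{\rm ad}_{n,k}$ tends to a positive constant times $t^{(\alpha+1)/(\alpha+2)}$. The undercut is monotone in $k$. Two more queries select the better of $h$ and $s$, so $\mathbb E(\mathrm{err}(s)-\mathrm{err}(h))_+\le\Delta^{\rm ad}_{n,k+2}$. Let $t\to0$ for the first claim and $t\to\infty$ for the second. ∎

## 6 Conclusions

Under (A1) and (A2), we found the first-order limit on how far test set reuse can push the expected test error below the Bayes error, with and without adaptivity. The results are asymptotic and concern two classes, clean soft labels and exact scores. We have not determined the constants for fixed $k$ or for $k=n^{1-o(1)}$.

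## References

* J. Acharya and A. T. Suresh. Optimal multiclass overfitting by sequence reconstruction from Hamming queries. *ALT*, 2020.
* A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.
* M. Braverman, S. Garg and D. P. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.
* N. H. Bshouty. Optimal algorithms for the coin weighing problem with a spring scale. *COLT*, 2009.
* C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
* P. Erdős and A. Rényi. On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1963.
* V. Feldman, R. Frostig and M. Hardt. The advantages of multiple classes for reducing overfitting from test set reuse. *ICML*, 2019.
* L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 2010.
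* W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
* T. Ishida, I. Yamane, N. Charoenphakdee, G. Niu and M. Sugiyama. Is the performance of my deep network too good to be true? A direct approach to estimating the Bayes error in binary classification. *ICLR*, 2023.
* B. Lindström. On a combinatorial problem in number theory. *Canad. Math. Bull.*, 1965.
* S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *FOCS*, 2012.
* J. L. Massey. On the entropy of integer-valued random variables. *Beijing Int. Workshop on Information Theory*, 1988.
* J. Mineka. A criterion for tail events for sums of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 1973.
* W. M. Schmidt. *Diophantine Approximations and Diophantine Equations*. Springer, 1991.
* A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.
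* A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Ann. Statist.*, 2004.
* R. Ushio, T. Ishida and M. Sugiyama. Practical estimation of the optimal classification error with soft labels and calibration. *ICLR*, 2026.
* Y. Wu. Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta–Massey. arXiv:2608.22837, 2026.

## A Summary of the results

The table gives the undercut up to a factor $1+o(1)$, under (A1) and (A2).

| Soft labels | $d$ | Adaptive | Non-adaptive |
|---|---|---|---|
| All equal to $1/2$ | $k/(1-\lambda)$ | $\frac12\sqrt{d/n}$ | $\sqrt{d/(2\pi n)}$ |
| $\alpha=1$ | $k(2+\lambda)/(2-2\lambda)$ | $\frac\kappa4\left(\frac{3d}{2\kappa n}\right)^{2/3}$ | $r_1$ times adaptive |

## B Related work

**Bayes error estimation** from soft labels was refined by Ushio et al. (2026), who sharpened the bias bounds and treated corrupted soft labels. They study the estimator, whereas we study the test error with which it is compared.

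**Overfitting to the test set** is treated most closely by Feldman et al. (2019) and Acharya & Suresh (2020). The former use coin weighing to reconstruct labels and, in experiments, concentrate their queries on low-confidence points. The latter query disjoint blocks and show that non-adaptive queries are optimal up to logarithmic factors. Our strategies use all three ideas.

**Techniques.** Prop. 3.3 follows the score-averaging proof of the inequality of Stam (1959), with a score built from the overlap in the coupling of Mineka (1973). What we add is the treatment of adaptivity, through inequality (4) and a stopping rule. Summing information over scales to gain a logarithm appears in Braverman et al. (2020). The weakness of linear encoders for lossy compression is classical over $\mathbb F_2$; see Wu (2026).

Prop. 3.2 adapts the second-moment argument of Erdős & Rényi (1963). The walk with frozen coordinates is in the spirit of Lovett & Meka (2012). Prop. 3.5 combines detecting matrices (Lindström, 1965; Bshouty, 2009) with the example showing that the exponent in Siegel's lemma is sharp (Schmidt, 1991).

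## C Proofs

### C.1 Proof of Proposition 3.2

Let $H=H(\Pi)\le k\log(N+1)$ and $m=\mathbb E[e\mid\Pi]$. By Pinsker's inequality and independence,
$$\mathbb E\|m-p\|^2\le\tfrac12\sum_iI(e_i;\Pi)\le H/2.$$
Let $a_r^\perp$ be the component of the $r$th query orthogonal to the earlier queries. The $r$th answer is a function of the earlier answers plus $\langle a_r^\perp,e-p\rangle$. The latter term is determined by $\Pi$, so it equals $\langle a_r^\perp,m-p\rangle$.

The vectors $a_r^\perp$ are orthogonal and have squared norm at most $N$. By Bessel's inequality, the expected variances of the answers, each given the earlier ones, sum to at most $NH/2$. An integer variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$ (Massey, 1988). The chain rule and concavity now give
$$H\le\frac k2\log\Big(2\pi e\Big(\frac{NH}{2k}+\frac1{12}\Big)\Big)\le\frac k2\log\big(11N\log(N+1)\big).$$

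Give the bits independent uniform marks in $[0,1]$ and reveal them in decreasing order. The chain rule yields $H=\sum_i\int_0^1\mathbb E_U I(e_i;O_U)\,dt$, where $U$ has density $t$. With $P=p_iP_1+(1-p_i)P_0$, Pinsker's inequality gives
$$I(e_i;O_U)\ge2p_i^2(1-p_i)^2\sum_o\frac{(P_1(o)-P_0(o))^2}{P(o)}\ge\frac{(1-\gamma_i^2)^2}8\chi_i(U).\qquad∎$$

### C.2 Proof of Proposition 3.3

We drop the subscript $i$ from $\chi$, $g$, $p$ and $\gamma$. Steps 1 and 2 hold for any deterministic strategy with integer coefficients.

**Step 1: local scores.** Extend the strategy arbitrarily to all integer answer sequences. For $\theta\in\mathbb Z$, let $P_\theta$ and $\mathbb E_\theta$ refer to the run in which $e_i$ is replaced by $\theta$.

Let $A=A(\Pi)$ be the query matrix and $a$ its $i$th column. Let $\nu_U$ be the mass function of $A_Ue'_U$, where $A$ is held fixed and $e'$ is an independent copy of $e$. Define
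$$\rho_U^\pm=\Big(1-\frac{\nu_U(A_Ue_U\pm a)}{\nu_U(A_Ue_U)}\Big)_+\in[0,1],\qquad\sigma_U=\rho_U^+-\rho_U^-.$$
These are functions of $(\Pi,e_U)$, and the functions do not depend on $\theta$.

Since $\{\Pi=\pi\}=\{A(\pi)e=\pi\}$, under $P_\theta$ we have $\rho_U^\pm=(1-P_{\theta\mp1}(O_U)/P_\theta(O_U))_+$. This has three consequences. First,
$$\chi(U)=\mathbb E_1(\rho_U^+)^2+\mathbb E_0(\rho_U^-)^2.$$
Second, for any function $f$ of $O_U$,
$$\mathbb E_{\theta+1}[f(1-\rho_U^+)]=\mathbb E_\theta[f(1-\rho_U^-)],\tag{1}$$
because both sides equal $\sum_o f(o)\min\{P_\theta(o),P_{\theta+1}(o)\}$. Here $f$ may involve the variables $\rho^\pm$ of sets disjoint from $U$.

Third, let $\rho^\pm_{U,r}$ be computed from the first $r$ queries. Likelihood ratios are supermartingales, and $x\mapsto(1-x)_+$ is convex and non-increasing. Hence $\rho^\pm_{U,r}$ is a $P_\theta$-submartingale for the filtration generated by the first $r$ answers and the bits outside $U\cup\{i\}$.

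**Step 2: three inequalities.** Let $U,U',B,B'$ be disjoint sets not containing $i$. Put $Q_\theta(U)=\mathbb E_\theta[(\rho_U^+)^2+(\rho_U^-)^2]$. For $\theta\in\{0,1\}$ and $0<\varepsilon<1$,
$$(1-\varepsilon)Q_\theta(U)\le\chi(U)+\frac{\chi(B)}{4\varepsilon}.\tag{2}$$
For $\theta=0$, apply (1) to the set $B$ with $f=(\rho_U^+)^2$. This gives
$$\mathbb E_0f\le\mathbb E_1f+\mathbb E_0[f\rho_B^-]\le\mathbb E_1f+\varepsilon\mathbb E_0f+\frac{\chi(B)}{4\varepsilon},$$
and (2) follows. The case $\theta=1$ is symmetric.

Next, let $f$ be a function of $O_{U\cup B}$. Applying (1) to $U$ and then to $B$,
$$\mathbb E_1f-\mathbb E_0f-\mathbb E_0[f\sigma_U]=(\mathbb E_1-\mathbb E_0)[f\rho_U^+]=\mathbb E_1[f\rho_U^+\rho_B^+]-\mathbb E_0[f\rho_U^+\rho_B^-].\tag{3}$$

Finally, with $X=\rho_B^+\rho_{B'}^-+\rho_B^-\rho_{B'}^+$, we claim that
$$\mathbb E_0[\sigma_U\sigma_{U'}]\le\mathbb E_0[(\rho_U^++\rho_{U'}^-)X].\tag{4}$$
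Write each score as $(1-\rho^-)-(1-\rho^+)$ and expand the product. By (1), each of the four terms is an expectation of $F=(1-\rho_U^+)(1-\rho_{U'}^-)$, and
$$\mathbb E_0[\sigma_U\sigma_{U'}]=(\mathbb E_1-2\mathbb E_0+\mathbb E_{-1})F=-(\mathbb E_1-2\mathbb E_0+\mathbb E_{-1})f,$$
where $f=1-F$ satisfies $0\le f\le\rho_U^++\rho_{U'}^-$. Apply (1) to $B$, then to $B'$, and discard two nonnegative terms:
$$(\mathbb E_1-2\mathbb E_0+\mathbb E_{-1})f=(\mathbb E_1-\mathbb E_0)[f\rho_B^+]-(\mathbb E_0-\mathbb E_{-1})[f\rho_B^-]\ge-\mathbb E_0[fX].$$
This proves (4).

**Step 3: stopping.** Assign each $j\ne i$ independently and uniformly to one of $L$ groups. Call the first $M$ groups *monitors*. Let $B$ be the union of the next $M$ groups, and $B'$ the union of the $M$ after those. Call the remaining $J=L-3M$ groups *probes*. From now on, expectations also average over the partition.

By monotonicity, $u\le v$. For a single group $U$ and $\theta\in\{0,1\}$, inequality (2) with $\varepsilon=1/2$ or $\varepsilon=\zeta$ gives
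$$Q_\theta(B),\,Q_\theta(B')\le3u,\qquad Q_\theta(U)\le\min\Big\{3v,\ \frac{v+u/(4\zeta)}{1-\zeta}\Big\}.\tag{5}$$

Let $R_r^{\rm mon}$ and $R_r^{\rm pr}$ be the averages of $\rho_{U,r}^++\rho_{U,r}^-$ over the monitors and over the probes. Let $\tau+1$ be the first $r\le k$ with $R_r^{\rm mon}>\eta$, and put $\tau=k$ if there is none. Markov's, Jensen's and Doob's inequalities, together with (5), give
$$P_1(\tau<k)\le24v/\eta^2.\tag{6}$$

Given the bits of the monitors, $R_r^{\rm mon}$ can be computed before query $r$ is answered. Thus, conditionally on the partition and these bits, replacing every query after $\tau$ by zero defines another deterministic strategy. We apply (3) and (4) to this stopped strategy. For sets disjoint from the monitors, $\tau$ is a stopping time for the submartingales of Step 1. Stopping therefore does not increase their second moments.

The unstopped run is independent of the partition. Given $e$ and the unordered collection of monitors and probes, the monitors are a uniform sample without replacement. The mean of $M$ such draws from numbers in $[0,2]$ falls more than $t$ below the population mean with probability at most $e^{-Mt^2/2}$ (Hoeffding, 1963). Since $J\ge M$, the event $R_r^{\rm pr}>R_r^{\rm mon}+\eta$ requires such a deviation with $t=\eta/2$. Hence
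$$P_0(R_\tau^{\rm pr}>2\eta)\le ke^{-M\eta^2/8}.\tag{7}$$

**Step 4: the variance.** Let $\bar\sigma$ be the average of the stopped scores of the probes, and let $Z=(\bar\sigma-\mathbb E_0\bar\sigma)/2$ under $P_0$. Bounding the diagonal terms by (5) and the others by (4),
$$\mathbb E_0\bar\sigma^2\le\frac{v+u/(4\zeta)}{(1-\zeta)(1-3\zeta)L}+\mathbb E_0[R_\tau^{\rm pr}X],$$
where $X$ is evaluated at time $\tau$. We have $\mathbb E_0X\le3u$ and $R_\tau^{\rm pr}X\le4$. By (7), the last term is at most $6\eta u+4ke^{-M\eta^2/8}$. The variance bound follows because $\zeta\le1/8$.

**Step 5: the gain.** Let $f=\mathbf 1[\mathbb E[e_i\mid\Pi]>1/2]$. Then $0\le g=p(\mathbb E_1f-\mathbb E_0f)-\gamma\mathbb E_0f$, so
$$g\le\tfrac12(\mathbb E_1f-\mathbb E_0f)-\gamma\mathbb E_0f.$$
Write $f=f'+f''$ with $f'=f\,\mathbf 1[\tau=k]$. The part $f''$ is a function of $O_B$. By (1) for the original strategy, the Cauchy–Schwarz inequality and (6),
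$$\mathbb E_1f''-\mathbb E_0f''\le\mathbb E_1[f''\rho_B^+]\le\sqrt{24uv}/\eta.$$
The part $f'$ is determined by the stopped transcript and the monitors. Averaging (3) over the probes and using (5) gives
$$|\mathbb E_1f'-\mathbb E_0f'-\mathbb E_0[f'\bar\sigma]|\le2\sqrt{3uv}.$$
The same argument with the constant function $1$ gives $|\mathbb E_0\bar\sigma|\le2\sqrt{3uv}$. Consequently,
$$g\le\mathbb E(Z-\gamma)_++2\sqrt{3uv}+\sqrt{6uv}/\eta\le\mathbb E(Z-\gamma)_++6\sqrt{uv}/\eta.\qquad∎$$

### C.3 Proof of Proposition 3.4

Let $G_t$ be independent standard normal variables, and consider the walk
$$S_0=x,\qquad S_t=S_{t-1}+\varsigma G_t\,\mathbf 1[|S_{t-1}|<1].$$
Put $\pi_t=P(|S_{t-1}|<1)>0$. The walk leaves $(-1,1)$ almost surely, and its overshoot is stochastically dominated by $\varsigma|G|$. Thus $|S_T|\to1$ in $L^2$ as $T\to\infty$ and then $\varsigma\to0$. Since $S$ is a martingale,
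$$\varsigma^2\sum_{t\le T}\pi_t=\mathbb ES_T^2-x^2\to1-x^2,\qquad\mathbb E(-S_T)_+\to\frac{1-x}2.\tag{8}$$

Fix $\varsigma$ and $T$. For large $q$, index the cells by $\prod_{t\le T}\{1,\dots,q_t\}$, where $q_t=\lceil q/\pi_t\rceil$, and let $w=q\varsigma^2$. Each cell carries a pair $(m_c,w_c)$, initially $(x,w)$, and is *active* while $|m_c|<1$.

At stage $t$, for every line in direction $t$, observe the sum of its active cells. With sums taken over those cells and $W=\sum w_{c'}$, update each of them by
$$m_c\leftarrow m_c+\frac{w_c}W\sum(X_{c'}-m_{c'}),\qquad w_c\leftarrow w_c-\frac{w_c^2}W.$$
At the end, output $F=\{c:m_c<0\}$. This set is determined by the signs of finitely many affine functions of $X$, so it is locally constant almost everywhere.

Let $\mathcal I_{c,0}$ be trivial. Let $\mathcal I_{c,t}$ be generated by the stage-$t$ answer on the line of $c$ and by $\mathcal I_{c',t-1}$ for all $c'$ on that line. Before stage $t$, the cells of this line lie in disjoint sub-boxes that have evolved independently and with the same law. By induction, $X_c$ given $\mathcal I_{c,t}$ is $\mathcal N(m_c,w_c)$, and the increment of an active cell is conditionally $\mathcal N(0,w_c^2/W)$.

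We claim that, as $q\to\infty$, $m_c$ after stage $t$ converges in law to $S_t$, and $w_c/w\to1$ in probability. If this holds after stage $t-1$, the law of large numbers gives $W/(qw)\to1$. Hence $w_c^2/W\to\varsigma^2$, which proves the claim for stage $t$.

Therefore $\liminf\Gamma=\liminf\mathbb E(-m_c)_+\ge\mathbb E(-S_T)_+$, while $C=w\sum_t1/q_t\le\varsigma^2\sum_t\pi_t$. Now use (8) and the identity $\frac{1-x}2-\frac{1-x^2}4=\frac{(1-x)^2}4$. ∎

### C.4 Proof of Proposition 3.5

By Bertrand's postulate, there are distinct primes $\varpi_{ij}$, for $i\le\ell'$ and $j\le\ell$, between $q^{1/\ell'}$ and $O(q^{1/\ell'})$. For a *packet* of unknowns $z_1,\dots,z_\ell,z'_1,\dots,z'_{\ell'}$, define
$$F_i=\Big(\prod_j\varpi_{ij}\Big)\Big(z'_i+\sum_j\frac{z_j}{\varpi_{ij}}\Big).$$
The coefficients are nonnegative integers of size $O(q^{\ell/\ell'})$. The value $F_i$ determines $z_j$ modulo $\varpi_{ij}$. Since $\prod_i\varpi_{ij}\ge q$, the Chinese remainder theorem recovers every $z_j$, and then every $z'_i$.

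Choose $r$ with $2^r\asymp q^{2\ell/\ell'+\varepsilon/2}$. For all but $o(2^r)$ sets $S\subseteq\{1,\dots,r\}$, the number $2^{|S|-1}$ exceeds every coefficient. Assign a packet to each such set. If an unknown $z$ in packet $S$ has coefficient $c$ in $F_i$, choose a family $\mathcal F_{i,z}$ of $c$ even-sized subsets of $S$. For each $i\le\ell'$ and $Y\subseteq\{1,\dots,r\}$, query the sum of all unknowns $z$ with $Y\cap S\in\mathcal F_{i,z}$, where $S$ is the packet of $z$.

Fix $i$ and $S$, and add the answers over $Y\subseteq S$ with signs $(-1)^{|Y|}$. Packet $S$ contributes its form $F_i$. A packet $S'\not\supseteq S$ contributes zero, as toggling an element of $S\setminus S'$ shows. We can therefore decode the packets in decreasing order of $|S|$.

This batch uses $\ell'2^r$ queries for $(1-o(1))(\ell+\ell')2^r$ unknowns. Since $2^r=o(D)$, repeating it proves the claim. ∎

### C.5 Proof of Proposition 4.2

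We use the notation of App. C.2. Now $A$ is fixed, so $\rho_U^\pm$ depends only on $A_Ue_U$, and $\mathbb E\sigma_U^2\le\chi(U)$. Write $\nu=\nu_U$, $\sigma=\sigma_U$ and $\nabla f(z)=f(z-a)-f(z)$. Put $\mu_0(z)=\min\{\nu(z),\nu(z+a)\}$. Then
$$\sigma\nu=\nabla\mu_0,\qquad\|\nu-\mu_0\|_1=\mathbb E\rho_U^+\le\sqrt{\chi(U)}.$$

Let $\mu$ be the pointwise largest function with $0\le\mu\le\mu_0$ and $|\nabla\mu|\le\Lambda\nu$. Write $\nabla\mu=\tilde\sigma\nu$. Under $\nu$, the variable $\tilde\sigma$ is centered and bounded by $\Lambda$.

Wherever $\mu(z)<\mu_0(z)$, maximality forces $\tilde\sigma(z)=-\Lambda$ or $\tilde\sigma(z+a)=\Lambda$. Summation by parts therefore gives
$$\mathbb E[\tilde\sigma(\sigma-\tilde\sigma)]=\sum_z(\mu_0-\mu)(z)\,\big(\tilde\sigma(z+a)-\tilde\sigma(z)\big)\ge0.$$
Hence $\mathbb E\tilde\sigma^2\le\mathbb E\sigma^2\le\chi(U)$.

Charge each such $z$ to $z$ in the first case and to $z+a$ otherwise. No point is charged twice, and the charged point has $\nu$-mass at least $\mu_0(z)$. Thus
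$$\|\mu_0-\mu\|_1\le P(|\tilde\sigma|=\Lambda)\le\sqrt{\chi(U)}/\Lambda.$$

Let $V$ be the complement of $U\cup\{i\}$. As functions of $\pi$,
$$P_1(\Pi=\pi)-P_0(\Pi=\pi)-\mathbb E_0[\tilde\sigma;\Pi=\pi]=\big((\nu-\mu)*\nabla\nu_V\big)(\pi).$$
Since $\|\nabla\nu_V\|_1\le2\sqrt{\chi(V)}$, the right side has $\ell_1$ norm at most $2(1+1/\Lambda)\sqrt{\chi(U)\chi(V)}$.

Let $U$ range over all $L$ random groups, and let $\bar\sigma$ be the average of their variables $\tilde\sigma$. Each $V$ has density $1-1/L\ge\zeta$. The first inequality of Step 5 and the Cauchy–Schwarz inequality give
$$g\le\mathbb E(\bar\sigma/2-\gamma)_++(1+1/\Lambda)\sqrt{uv}.$$

Given the partition, the $L$ summands are independent. A sum of independent centered variables $Y_j$ is within Wasserstein-1 distance $\sum\mathbb E|Y_j|^3/\sum\mathbb EY_j^2$ of the centered Gaussian with the same variance (Goldstein, 2010). We can thus replace $\bar\sigma/2$ by a conditionally Gaussian $Z$ at a cost of at most $\Lambda/L$. Finally, $4\,\mathbb EZ^2=\mathbb E\bar\sigma^2\le v/L$. ∎

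### C.6 Proof of the upper bounds in Theorems 3.1 and 4.1

Let $\Psi$ be $\Psi_{\rm ad}$ or $\Psi_{\rm na}$, as appropriate. For $x\ge0$,
$$\mathbb E(Z-x)_+\le\tfrac14\mathbb EZ^2+\Psi(x).\tag{9}$$
For $\Psi_{\rm ad}$, this holds for every centered $Z$: use $y_+\le(y+1)^2/4$ when $x\le1$, and monotonicity when $x>1$. For $\Psi_{\rm na}$, it holds for mixtures of centered Gaussians by definition.

It follows that $0\le\Psi_{\rm na}\le\Psi_{\rm ad}$. Both functions are 1-Lipschitz and vanish on $[1,\infty)$. Moreover, $\Psi_{\rm na}(0)=1/(2\pi)$ and $\Psi_{\rm ad}(0)=1/4$. This proves the claims about $r_\alpha$.

Define
$$\mathcal B=\min_{\delta>0}\Big\{\frac d{4n\delta}+\kappa\,\mathbb E\Psi(\xi)\,\delta^{\alpha+1}\Big\}.$$
Since $\mathbb E\Psi_{\rm ad}(\xi)=1/(2(\alpha+1)(\alpha+2))$, evaluating the minimum shows that both theorems reduce to $\Delta_{n,k}\sim\mathcal B$. In this subsection, $\delta$ is the minimizer. It satisfies
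$$\delta\asymp(k/n)^{1/(\alpha+2)},\qquad n\mathcal B\asymp k/\delta,\qquad\frac{\log k}{\log\delta^{-2}}\to\omega.$$

**Discarding large margins.** Condition on the instances, the soft labels and the analyst's randomness. Put $\bar\gamma=\delta\log^2n$. By $(y-\gamma)_+\le y^2/(4\gamma)$ and Pinsker's inequality,
$$\sum_{\gamma_i>\bar\gamma}g_i\le\sum_i\frac{I(e_i;\Pi)}{2\bar\gamma}\le\frac{k\log(n+1)}{2\bar\gamma}=o(k/\delta).$$
Reveal the labels of these points and condition on them. By Jensen's inequality, this cannot decrease the expected gain at the other points. It leaves a deterministic strategy on $N$ points, which is non-adaptive if the original one was.

By (A1) and a Chernoff bound, $N\le k\delta^{-2}\log^{2\alpha+1}n$ except with probability $o(1/n)$. All estimates below are uniform on this event, and sums run over these $N$ points.

**Choosing a scale.** The function $\Phi(t)=\sum_i\chi_i(t)$ is non-increasing. By Prop. 3.2,
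$$\sum_{L\ge1}\frac{\Phi(1/L)}{L(L+1)}\le\int_0^1\Phi(t)\,dt\le(4+o(1))\,k\log(k\delta^{-2}).$$
Put $L_0=e^{\sqrt{\log n}}$. The sum of $1/(L+1)$ over $L_0\le L\le\delta^{-2}/L_0$ is $(1+o(1))\log\delta^{-2}$. Hence some $L$ in this range satisfies
$$\sum_i\frac{v_i}L=\frac{\Phi(1/L)}L\le(4+o(1))\,d.$$
Take $M=\lceil L/\log n\rceil$. Then
$$\sum_iu_i\le\frac1\zeta\int_0^1\Phi(t)\,dt=O(k\log^2n),\qquad\sum_i\sqrt{u_iv_i}=O(k\sqrt L\log n).$$

**Summing the gains.** In the adaptive case, apply Prop. 3.3 with $\eta=\log^{-3}n$. The extra variance terms sum to $o(k)$. The additive errors sum to $O(k\sqrt L\log^4n)=o(k/\delta)$.

In the non-adaptive case, apply Prop. 4.2 with $\Lambda=\delta L^{3/4}$. The additive errors sum to
$$O\big(k\sqrt L\log n+k\delta^{-1}L^{-1/4}\log^{2\alpha+1}n\big)=o(k/\delta).$$

In both cases, $\sum_i\mathbb EZ_i^2\le(1+o(1))d$. Applying (9) to $Z_i/\delta$ gives
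$$\sum_ig_i\le\frac d{4\delta}+\delta\sum_i\Psi(\gamma_i/\delta)+o(k/\delta).$$
By (A1), the law of $\gamma_1/\delta$ given $\gamma_1\le\delta$ converges to that of $\xi$. Thus $\mathbb E\Psi(\gamma_1/\delta)\sim\kappa\delta^\alpha\,\mathbb E\Psi(\xi)$. Taking expectations and dividing by $n$ yields $\Delta_{n,k}\le(1+o(1))\mathcal B$. ∎

### C.7 Proof of the lower bounds in Theorems 3.1 and 4.1

Put $z_i=s_iy_i$. Flipping $s$ on a set $S$ changes the number of mistakes by $\sum_{i\in S}z_i$. After one query for $s$, each further query therefore returns any chosen subset sum of $z$.

**Choosing gadgets.** Fix a small $\varepsilon>0$. Divide $[0,1]$ into finitely many intervals of positive length at most $\varepsilon$. Keep the intervals $I_j$ with $\phi_j=P(\xi\in I_j)>0$, and put $\bar x_j=\mathbb E[\xi\mid\xi\in I_j]<1$. For each $j$, choose a gadget at level $\bar x_j$ with $C_j>0$ and
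$$\Gamma_j-C_j/4\ge\Psi(\bar x_j)-\varepsilon.$$
In the adaptive case, Prop. 3.4 supplies one. In the non-adaptive case, observe a single cell of suitable variance and output it if it is negative.

Put $C=\sum_j\phi_jC_j$ and $\Gamma=\sum_j\phi_j\Gamma_j$. Then $\Gamma\ge C/4+\mathbb E\Psi(\xi)-2\varepsilon$. Now define $\delta$ by
$$n\kappa C\delta^{\alpha+2}=(1-\varepsilon)d.$$

**Running the gadgets.** Place point $i$ in bin $j$ if $\gamma_i/\delta\in I_j$. Except with probability $o(1/n)$, bin $j$ contains $(1+o(1))n\kappa\delta^\alpha\phi_j$ points. On the exceptional event, output $s$. Given the bins, the $z_i$ in bin $j$ are i.i.d. with mean $(\bar x_j+o(1))\delta$.

Divide bin $j$ into cells of $b_j=\lfloor1/(w_j\delta^2)\rfloor$ points, and divide the cells into blocks of $K_j$ cells. The leftover points form a fraction $O(1/k)$ and are ignored. In each block, run gadget $j$ on the variables
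$$X_c=\frac1{b_j\delta}\sum_{i\in c}z_i,$$
and flip $s$ on the cells that it outputs.

Within a block, the $X_c$ converge jointly in law to independent $\mathcal N(\bar x_j,w_j)$ variables and have bounded second moments. The gain of the gadget is an almost everywhere continuous function of linear growth. The expected saving per point of bin $j$ is therefore $(\Gamma_j+o(1))\delta$. The resulting undercut is $(1+o(1))\kappa\delta^{\alpha+1}\Gamma$, and
$$\kappa\delta^{\alpha+1}\Gamma\ge(1-\varepsilon)\frac d{4n\delta}+\kappa\big(\mathbb E\Psi(\xi)-2\varepsilon\big)\delta^{\alpha+1}\ge(1-O(\varepsilon))\,\mathcal B.$$

**Counting queries.** Bin $j$ needs $R_j/(K_jb_j)\sim C_j\delta^2$ subset sums per point. In total, the gadgets need $(1-\varepsilon+o(1))d$ sums. If $\lambda=0$, then $d=k$, and we query these sums directly.

If $\lambda>0$, run the blocks in parallel for $\max_jR_j$ rounds. Each round needs $D\asymp k$ sums over disjoint sets, so any subset sum of them is a single query. By Hoeffding's inequality, all cell sums have magnitude $O(\delta^{-1}\log n)$ except with probability $o(1/n)$. This exception changes the undercut by $o(1/n)$ and does not affect the number of queries.

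We may thus take $q=\Theta(\delta^{-1}\log n)$ in Prop. 3.5. Since $\log D/\log q\to2\omega$, the proposition applies with any fixed ratio $\ell/\ell'<\omega$. Choose this ratio close enough to $\omega$. For large $n$, the total number of queries is then
$$1+\frac{(1-\varepsilon+o(1))(1+\omega)k}{1+\ell/\ell'}\le k.$$

The strategy runs in polynomial time, and in the non-adaptive case it has a single round. Letting $\varepsilon\to0$ completes the proofs of Theorems 3.1 and 4.1. ∎
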